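\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{A Near-Tight Trade-off between Space and Pure Differential Privacy\\ for Hashed Linear Sketches of Fractional Frequency Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how far the pure differential privacy of the $\mathbb{F}_p$ sketch, $p\in(0,1)$, can be improved by linear sketches that have secret i.i.d.\ columns, carry arbitrary independent additive noise, and are released in full.
Consider streams of $n$ pairs with at least $n$ possible keys and values in $[M]$, $M\ge2$. Let $N=(n/M)^p$, and let the relative error satisfy $N^{-1/2}\ll\gamma\ll1$.
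The $\mathbb{F}_p$ sketch has $\epsilon=O(1/(\gamma^2N))$, while the optimum over all mechanisms is $\Theta(1/(\gamma N))$.
We prove that a $B$-bit sketch of this kind needs $\epsilon=\Omega(1/(\gamma^2N\ell\ln\ell))$, where $\ell=\ln(16+\gamma^2B)$.
For $B\gg\gamma^{-2}\log^8n$ we construct one with $\epsilon=O(1/(\gamma^2N\ell)+1/(\gamma N))$.
So these sketches can reach the optimum, but only with space exponential in $1/(\gamma\ln(1/\gamma))$.
\end{abstract}

\section{Introduction}

The $p^{th}$ frequency moment $F_p$ is a basic summary of a data stream.
It is usually estimated with a linear sketch: a hash function assigns a random column to every key, and each arriving item adds a multiple of its column to a short vector.
Indyk's $\mathbb{F}_p$ sketch~\cite{indyk} uses $p$-stable columns and has relative error $\gamma$ with $O(\gamma^{-2})$ counters.

Wang, Pinelis and Song~\cite{wps} proved that for $p\in(0,1]$ the counters can be published under pure differential privacy (DP), provided that the columns stay secret.
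For $n$ items with values at most $M$, their theorem yields $\epsilon=O(1/(\gamma^2N))$ with $N=(n/M)^p$ (Section~\ref{sec:revisit}).
A curator who adds Laplace noise to $F_p$ needs only $\epsilon=O(1/(\gamma N))$.
One may hope to close this gap with better columns, more counters, or well-designed noise in the sketch.

In the present work, we show that the gap can be closed in this way, and that closing it takes nearly exponential space.
A sketch of $e^\ell\gamma^{-2}$ bits improves $\epsilon$ by a factor of at most $O(\ell\ln\ell)$, whatever its column and noise distributions (Theorem~\ref{thm:lower}).
Conversely, a factor of $\Omega(\min\{\ell,1/\gamma\})$ is attainable once $e^\ell\gg\log^8n$ (Corollary~\ref{cor}).
In particular, no sketch of $\gamma^{-2}\,\mathrm{polylog}\,n$ bits beats the $\mathbb{F}_p$ sketch by more than $O(\log\log n\cdot\log\log\log n)$.
These statements refer to the class of sketches and the range of parameters defined next.

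\paragraph{Problem Formulation.}
We use the stream model of~\cite{wps}.
A stream $\cS$ consists of $n$ pairs $(k_i,v_i)\in[m]\times[M]$.
The frequency of key $k$ is $x_k=\sum_{i:k_i=k}v_i$, and $F_p(\cS)=\sum_kx_k^p$.
Two streams are neighbors if one pair is replaced.
A mechanism is $\epsilon$-DP if passing to a neighbor changes the probability of every event by a factor of at most $e^\epsilon$.

\begin{definition}[Hashed linear sketch]\label{def:sketch}
A hashed linear sketch with $B$ bits is given by an abelian group $G$ with $|G|\le2^B$, a column distribution on $G$, and a noise distribution on $G$.
It draws i.i.d.\ columns $g_1,\dots,g_m$ and independent noise $Z$, and releases only
$$Z+\sum_{k=1}^mx_kg_k .$$
It is $\gamma$-accurate if some function of the released element lies in $(1\pm\gamma)F_p(\cS)$ with probability at least $2/3$, for every $\cS$.
\end{definition}

The group and both distributions may depend on $n,m,M,p,\gamma$.
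The coordinates of a column may be dependent, and so may those of the noise.
As in the privacy analysis of~\cite{wps}, the hash is fully random. We do not count its storage.

Throughout, $p\in(0,1)$ is fixed, and $c,C$ and all implied constants are positive and depend only on $p$.
For a sufficiently large constant $C_0$, we assume
\begin{equation}\label{eq:range}
2\le M\le n\le m,\qquad N=(n/M)^p,\qquad C_0N^{-1/2}\le\gamma\le1/C_0 .
\end{equation}

\paragraph{Proof Intuition.}
An accurate sketch must leak $\Omega(\gamma^{-2})$ bits about its input to someone who knows the columns.
Privacy, however, is promised only against someone who does not know them.
This leaves two questions.
\begin{itemize}
\item[Q1.] \emph{How much can a private sketch leak once its columns are revealed?}
\item[Q2.] \emph{Can the largest possible leakage be turned into accuracy?}
\end{itemize}

To answer Q1, we observe that pure DP gives the noise a past.
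For every $T$, the noise is the endpoint of $T$ steps of the random walk generated by the columns, up to a change of measure costing $O(\epsilon T)$.
A long random walk in a small group smooths its endpoint and leaves little room for leakage.
We show that this smoothing survives the change of measure, with a loss of roughly $\epsilon$ per key at each of $\ell$ dyadic time scales.

To answer Q2, we build noise with one block of counters for each time scale.
All blocks carry information about $F_p$.
A hidden time shift absorbs the privacy cost of all blocks but one.
A noisy checksum then lets the estimator use the blocks together.

\section{Related Work}

Privacy without added noise is known for random projections~\cite{bbds}, cardinality sketches~\cite{sst,dtt} and stable sketches~\cite{mir,wps}.
Linear sketches with additive noise are studied in~\cite{ps,pt}.
When only an estimate is released, general transformations make streaming algorithms private with little extra space~\cite{bgmz,tetek}.
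Our lower bound concerns the release of the sketch itself.

The closest lower-bound technique is that of McGregor et al.~\cite{mmprtv}, who bound the information cost of two-party DP protocols.
It needs privacy conditioned on the shared randomness, so it applies to sketches with public columns.
The $\mathbb{F}_p$ sketch is deterministic given its columns and has no such privacy.
Theorem~\ref{thm:info} supplies an information bound for secret columns.
Space separations between private and non-private computation were proved for other tasks in~\cite{dswz,elm}.

We borrow several ideas.
The reduction in Section~\ref{sec:fp} is the Gap-Hamming argument~\cite{woodruff}, in the information-theoretic form of~\cite{hlps}.
Concavity of entropy along a random walk is due to Kaimanovich and Vershik~\cite{kv}.
The logarithm accumulates over time scales much as it does for the last iterate of stochastic gradient descent~\cite{sz}.
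Cosine estimators for stable counters come from~\cite{knw}, and circle-valued counters at geometric scales appear in~\cite{pw}.

\section{Lower Bound for Differentially Private Sketches}

In this section, we first recall the guarantee to be improved.
We then define the leakage of a noise distribution and bound it in a special case.
Finally we prove the general bound and apply it to $F_p$.
Information is measured in nats.

\subsection{Revisiting $\mathbb{F}_p$ Sketch}\label{sec:revisit}

Let $\mathcal{D}_{p,\zeta}$ be the distribution with characteristic function $\exp(-\zeta|u|^p)$.
If all column entries are independent with law $\mathcal{D}_{p,\zeta}$, then the counters are independent with law $\mathcal{D}_{p,\zeta F_p}$.
Since $x^p$ is increasing and subadditive, neighbors $\cS,\cS'$ satisfy
\begin{equation}\label{eq:sens}
N\le F_p(\cS)/M^p\le n,\qquad |F_p(\cS)-F_p(\cS')|\le M^p .
\end{equation}
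So the ratio of $F_p$ on neighbors is at most $1+1/N$.
By Theorem~3 of~\cite{wps}, one real-valued counter is then $\frac1p\ln(1+1/N)$-DP.
Composition over $O(\gamma^{-2})$ counters gives $\epsilon=O(1/(\gamma^2N))$.

\subsection{Leakage of a Noise Distribution}

Fix a finite abelian group $G$ and a distribution $\mu$ on it.
A \emph{fresh step} is a pair $(a,g)$, where the fair bit $a$ and the column $g\sim\mu$ are independent of each other and of everything else.
Its law is denoted by $\kappa$, and its increment is $ag$.

\begin{definition}[Leakage]
For a random $Z\in G$ and fresh steps $(a_i,g_i)$, let $Y_s=Z+\sum_{i\le s}a_ig_i$ and
$$I_s(Z)=I(a_{1:s};Y_s\mid g_{1:s})=H(Y_s\mid g_{1:s})-H(Z).$$
We extend $I_s(Z)$ to real $s\ge0$ by linear interpolation.
\end{definition}

We have $I_0(Z)=0$ and $I_s(Z)\le\ln|G|$.
For integer $s$, exchangeability of the steps gives
\begin{equation}\label{eq:incr}
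I_{s+1}(Z)-I_s(Z)=I(a_1;Y_{s+1}\mid g_{1:s+1}).
\end{equation}
By data processing, the right-hand side is nonincreasing in $s$.
Hence $I_s(Z)$ is nondecreasing and concave in $s$.

As a motivating case, suppose that $Z$ is obtained from some $Z^*$ by adding $T$ fresh increments.
Revealing their columns can only increase the leakage, so concavity gives
$$I_s(Z)\le I_{T+s}(Z^*)-I_T(Z^*)\le s\ln|G|/T .$$
Private noise has such a representation only with steps that depend on the current position.
The next subsection handles this dependence.

\subsection{Leakage of Private Noise}

\begin{theorem}[Privacy bounds leakage]\label{thm:info}
Let $\nu$ be the law of $Z$, and let $\tilde\nu$ be the law of $Z+ag$ for a fresh step.
Suppose that $\nu\le e^\epsilon\tilde\nu$ pointwise.
Then for all integers $s\ge1$ and $L\ge2$,
$$I_s(Z)\le C\big(\epsilon sL\ln L+2^{-L}\ln|G|\big),$$
where $C$ is an absolute constant.
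\end{theorem}

For the proof, set
$$\delta=(64L)^{-2},\qquad\Lambda=2+\ln(1/\delta),\qquad\theta=1/(10\Lambda).$$
Since $\Lambda\le2/\sqrt\delta$, we have $32\delta\Lambda\le1/L$.
We need the following stability property of conditional mutual information. Its proof is at the end of this subsection.

\begin{lemma}\label{lem:robust}
Let $P,P'$ be laws of a triple $(A,U,V)$ on a finite set, where $A\in\{0,1\}$ is fair under $P$. Then
$$I_{P'}(A;U\mid V)\ge\theta\Big(I_P(A;U\mid V)-\tfrac1LI_P(A;U,V)\Big)-\KL(P'\|P).$$
\end{lemma}

The next lemma says that a dependent step smooths almost as well as a $\theta$ fraction of a fresh step.

\begin{lemma}[One dependent step]\label{lem:step}
Let $Z$ and $\xi=(a_0,g_0)$ have any joint law, and let $D=\E\,\KL(\mathrm{law}(\xi\mid Z)\,\|\,\kappa)$.
For every real $s\ge0$,
\begin{align}
I_s(Z+a_0g_0)&\le I_s(Z)+D,\label{eq:step1}\\
I_s(Z+a_0g_0)&\le I_{s+\theta}(Z)-\theta(1-\tfrac1L)I_1(Z)+2D.\label{eq:step2}
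\end{align}
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:step}]
First let $s$ be an integer. Take $s$ fresh steps and put
$$A=a_0,\qquad U=a_{1:s},\qquad V=(Y_s+a_0g_0,\;g_{0:s}).$$
Let $P'$ be the law of $(A,U,V)$.
Let $P$ be its law when $\xi$ is replaced by a fresh step and $Z$ keeps its marginal law.
By data processing, $\KL(P'\|P)\le D$.

We first work under $P'$.
The pair $(A,V)$ and the triple $(Y_s,g_{1:s},\xi)$ determine each other. Thus
\begin{align*}
I(U;V)+I(A;U\mid V)&=I_s(Z)+I(U;\xi\mid Y_s,g_{1:s})\\
&\le I_s(Z)+I(U,Z,g_{1:s};\xi)=I_s(Z)+I(Z;\xi)\le I_s(Z)+D.
\end{align*}
Dropping $g_0$ from $V$ shows that $I_s(Z+a_0g_0)\le I(U;V)$. Therefore
\begin{equation}\label{eq:mid}
I_s(Z+a_0g_0)\le I_s(Z)+D-I_{P'}(A;U\mid V),
\end{equation}
which implies~(\ref{eq:step1}).

Under $P$, we have $I_P(A;U,V)=I_1(Z)$, and $I_P(A;V)=I_{s+1}(Z)-I_s(Z)$ by~(\ref{eq:incr}).
Their difference is $I_P(A;U\mid V)$.
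Lemma~\ref{lem:robust} and~(\ref{eq:mid}) now give
$$I_s(Z+a_0g_0)\le(1-\theta)I_s(Z)+\theta I_{s+1}(Z)-\theta(1-\tfrac1L)I_1(Z)+2D .$$
This inequality and~(\ref{eq:step1}) extend to real $s$ by linear interpolation.
Concavity then gives~(\ref{eq:step2}).
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:info}]
We first construct the past of the noise.
Let $Z_0=Z$.
Given the history up to $Z_{t-1}=y$, draw $\xi_t=(a,g)$ with probability
$$\kappa(a,g)\,\nu(y-ag)/\tilde\nu(y),$$
and put $Z_t=y-ag$.
The chain stays in the support of $\nu$, where $\tilde\nu>0$.
For every $T$, the probability mass function of $(Z_T,\xi_1,\dots,\xi_T)$ is
$$\nu(z_T)\prod_{t=1}^T\kappa(\xi_t)\cdot\prod_{t=1}^T\frac{\nu(z_{t-1})}{\tilde\nu(z_{t-1})}\le e^{\epsilon T}\,\nu(z_T)\prod_{t=1}^T\kappa(\xi_t).$$
So its divergence from $\nu\otimes\kappa^{\otimes T}$ is at most $\epsilon T$.
Expand this divergence by the chain rule in the order $Z_T,\xi_T,\dots,\xi_1$.
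The variables preceding $\xi_t$ determine $Z_t$.
By convexity of divergence, the numbers $D_t=\E\,\KL(\mathrm{law}(\xi_t\mid Z_t)\|\kappa)$ satisfy
\begin{equation}\label{eq:budget}
D_1+\dots+D_T\le\epsilon T\qquad\text{for every }T.
\end{equation}

Next we follow the quantity $u_t=I_{\theta t}(Z_t)/t$ towards the present.
Concavity gives $\theta I_1(Z_t)\ge u_t$.
Applying~(\ref{eq:step2}) to $(Z_t,\xi_t)$ with $\theta(t-1)$ in place of $s$, we get for $t\ge2$
$$(t-1)u_{t-1}\le tu_t-(1-\tfrac1L)u_t+2D_t,$$
that is,
\begin{equation}\label{eq:rec}
u_{t-1}\le\Big(1+\frac1{L(t-1)}\Big)u_t+\frac{2D_t}{t-1}.
\end{equation}

Let $t_0=\lceil s/\theta\rceil$ and $T=2^Lt_0$.
The product of the factors in~(\ref{eq:rec}) over $t_0<t\le T$ is at most $\exp((1+L\ln2)/L)\le e^2$.
By~(\ref{eq:budget}), each of the $L$ ranges $2^it_0<t\le2^{i+1}t_0$ contributes at most $2\epsilon$ to $\sum D_t/(t-1)$.
Also $u_T\le\ln|G|/T$. Hence
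$$I_s(Z_{t_0})\le t_0u_{t_0}\le e^2\big(2^{-L}\ln|G|+4\epsilon Lt_0\big).$$
Finally, (\ref{eq:step1}) and~(\ref{eq:budget}) give $I_s(Z)\le I_s(Z_{t_0})+\epsilon t_0$.
Since $t_0=O(s\ln L)$, the theorem follows.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:robust}]
Let $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance.
We use two standard comparisons.
First, $d^2\le\KL$.
Second, $\KL\le\Lambda d^2$ whenever the first law is at most $1/\delta$ times the second.
The latter follows by summing the scalar inequality $u\ln u-u+1\le(2+\ln\max\{u,1\})(\sqrt u-1)^2$.

We identify a Bernoulli law with its mean.
Let $\pi=P(A=1\mid U,V)$ and $\rho=P'(A=1\mid V)$, with $\rho=1/2$ where it is undefined.
Write $D=\KL(P'\|P)$ and $J=I_{P'}(A;U\mid V)$.
Let $P_{UV}\rho$ denote the law that draws $(U,V)$ from $P$ and then $A$ from $\rho$, and define $P'_{UV}\rho$ likewise.
The triangle inequality gives
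$$d(P,P_{UV}\rho)\le d(P,P')+d(P',P'_{UV}\rho)+d(P'_{UV}\rho,P_{UV}\rho)\le2\sqrt D+\sqrt J .$$
Squaring, we obtain $\E_P\,d^2(\pi,\rho)\le5(D+J)$.

Let $\hat\pi,\hat\rho$ be $\pi,\rho$ clipped to $[\delta,1-\delta]$.
The distance $d(\pi,\rho)$ is an increasing function of $|\arcsin\sqrt\pi-\arcsin\sqrt\rho|$, so $d(\hat\pi,\hat\rho)\le d(\pi,\rho)$.
If $\hat\pi\ne\pi$, then $d^2(\pi,\hat\pi)\le2\delta$ and $\KL(\pi\|\frac12)\ge1/8$.
In all cases, therefore,
$$d^2(\pi,\hat\rho)\le2d^2(\pi,\rho)+32\delta\,\KL(\pi\|\tfrac12).$$
Now $\hat\rho$ is a function of $V$, and $\E_P\KL(\pi\|\frac12)=I_P(A;U,V)$. Thus
$$I_P(A;U\mid V)\le\E_P\KL(\pi\|\hat\rho)\le\Lambda\,\E_P\,d^2(\pi,\hat\rho)\le10\Lambda(D+J)+\tfrac1LI_P(A;U,V).$$
Multiplying by $\theta$ and rearranging proves the lemma.
\end{proof}

\subsection{Lower Bound for $F_p$, $p\in(0,1)$}\label{sec:fp}

\begin{theorem}[Lower bound]\label{thm:lower}
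Assume~(\ref{eq:range}).
Every $\gamma$-accurate $\epsilon$-DP hashed linear sketch with $B$ bits satisfies
$$\epsilon\ge c\Big(\frac1{\gamma N}+\frac1{\gamma^2N\,\ell\ln\ell}\Big),\qquad\ell=\ln(16+\gamma^2B).$$
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Let $s=\lfloor N/4\rfloor$.
For $y\in\{0,1,2\}^s$, write $|y|=\sum_ky_k\le n/2$.
The stream $\cS_y$ has $y_k$ copies of $(k,M)$ for each $k\le s$, together with $|y|$ copies of $(m,2)$ and $n-2|y|$ copies of $(m,1)$.
It has length $n$ and differs from $\cS_0$ in $2|y|$ pairs.
Key $m$ always has frequency $n$.
Hence $F_p(\cS_y)/M^p=N+\sum_ky_k^p\le2N$, and the sketch of $\cS_y$ is
$$Z'+\sum_{k\le s}y_kg_k',\qquad\text{where } Z'=Z+ng_m,\quad g_k'=Mg_k .$$

The first term of the bound is the usual consequence of group privacy, and it holds for every mechanism.
Let $y$ have $j=\lceil3\gamma N\rceil$ ones and zeros elsewhere.
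The correct answers for $\cS_0$ and $\cS_y$ are disjoint.
So $2/3\le e^{2j\epsilon}/3$, and $\epsilon\ge c/(\gamma N)$.

For the second term, let $\mu$ be the law of $g'_1$.
We first show that accuracy forces large leakage.
Draw $a\in\{0,1\}^s$ uniformly.
Obtain $b$ by flipping each bit of $a$ independently with probability $(1-h)/2$, and let $y=a+b$. Then
$$\E\sum_ky_k^p=s\Big(\frac{2+2^p}4-h\,\frac{2-2^p}4\Big),\qquad\mathrm{Var}\sum_ky_k^p\le s .$$
With probability at least $2/3-1/100$, the estimate of $F_p/M^p$ is within $2\gamma N+10\sqrt s\le3\gamma N$ of $\E F_p/M^p$.
Take $h=C_1\gamma\le1$, with $C_1$ so large that this mean moves by more than $6\gamma N$ from its value at $h=0$.
The two laws of the sketch then have total variation distance at least $1/4$.

The sketch is a function of $b$ and $V=(Z'+\sum_ka_kg'_k,\;g'_{1:s})$.
The law of $(V,b)$ at $h=0$ is the product of its marginals at $h=C_1\gamma$.
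So Pinsker's inequality gives $I(b;V)\ge1/8$. On the other hand,
$$I(b;V)=\sum_kI(b_k;V,b_{<k})\le\sum_kI(b_k;V,a_{<k})\le h^2\sum_kI(a_k;V,a_{<k})=h^2I_s(Z').$$
The second inequality holds because the conditional bias of $b_k$ is $h$ times that of $a_k$, and
$\KL(\frac{1+u}2\|\frac12)=\sum_{i\ge1}u^{2i}/(2i(2i-1))$. Hence
\begin{equation}\label{eq:gh}
I_s(Z')\ge c/\gamma^2 .
\end{equation}

We now use privacy.
Comparing $\cS_0$ with $\cS_{(1,0,\dots,0)}$ gives $\mathrm{law}(Z')\le e^{2\epsilon}\,\mathrm{law}(Z'+g_1')$.
It follows that $\mathrm{law}(Z')\le e^{2\epsilon}\,\mathrm{law}(Z'+a_1g_1')$.
Theorem~\ref{thm:info} and~(\ref{eq:gh}) yield
$$c/\gamma^2\le C(\epsilon NL\ln L+2^{-L}B)\qquad\text{for every integer }L\ge2.$$
Some $L=O(\ell)$ makes $C2^{-L}B$ at most half of the left-hand side.
Thus $\epsilon\ge c/(\gamma^2N\ell\ln\ell)$, and averaging the two bounds finishes the proof.
\end{proof}

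\section{Privacy Amplification by Extra Space}

The factor $\ell$ might look like an artifact of the proof.
In this section and the next, we construct a sketch that gains it.
Write $t=F_p/M^p$.
The sketch is a list of independent gadgets, each responsible for the values of $t$ near some scale $H\ge1$.

A gadget also has integer parameters $K,L\ge1$.
It has $L$ blocks of counters.
For $0\le i<L$, block $i$ has $r_i=2^iK$ counters and time scale $V_i=2^iH$.
Let $r=\sum_ir_i$, and let $V_{(j)}$ be the time scale of counter $j$.
The counters take values in the subgroup $\mathbb{T}_Q$ of order $Q=\lceil1000\,rnMH\rceil$ of the circle $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$.
Define
$$\beta(u)=\begin{cases}e^u/6,&u\le1,\\ e(2-u)/6,&1\le u\le2,\\0,&u\ge2.\end{cases}$$
Then $\beta$ is Lipschitz and $0\le\beta<1/2$.
Moreover, $\beta'-\beta$ vanishes outside $[1,2]$ and is at most $1$ in absolute value on $(1,2)$.
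Below, $\mathrm{Lap}(\sigma)$ has density $e^{-|u|/\sigma}/(2\sigma)$.

\begin{algorithm}[H]
\textbf{Columns:} draw entry $j$ of each column independently from $\mathcal{D}_{p,\,1/(M^pV_{(j)})}$, reduce it modulo $2\pi$, and round it to the nearest point of $\mathbb{T}_Q$\;
\textbf{Time shift:} draw $\tau\sim\mathrm{Lap}(H/K)$\;
\textbf{Noise:} given $\tau$, draw $Z_1,\dots,Z_r\in\mathbb{T}_Q$ independently, with $\mathbb{P}[Z_j=z]=(1+\beta(\tau/V_{(j)})\cos z)/Q$\;
\textbf{Checksum:} set $w=\lfloor\sum_j\cos Z_j+\mathrm{Lap}(L)\rfloor\bmod Q$\;
\textbf{Update:} start from $Y=Z$, and add $vg_k$ to $Y$ for each pair $(k,v)$\;
\textbf{Release} $(Y,w)$\;
\caption{One gadget with parameters $(H,K,L)$.}\label{alg}
\end{algorithm}

This is a hashed linear sketch over $\mathbb{T}_Q^r\times\mathbb{Z}_Q$.
Its noise is $(Z,w)$, and every column is zero in the last coordinate.
Its privacy parameter does not grow with the number of blocks.

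\begin{theorem}[$\epsilon$-DP for Algorithm~\ref{alg}]\label{thm:priv}
For $p\in(0,1)$, Algorithm~\ref{alg} is $O(K/H)$-DP.
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:priv}]
Let $\omega$ be the density of $\tau$. For $y\in\mathbb{T}^r$ and a fixed $w$, put
$$q_\tau(y)=\prod_j\big(1+\beta(\tau/V_{(j)})\cos y_j\big),\qquad q=\int\omega(\tau)q_\tau\,d\tau,$$
$$\phi(y)=\mathbb{P}\Big[\big\lfloor\textstyle\sum_j\cos y_j+\mathrm{Lap}(L)\big\rfloor\equiv w \pmod Q\Big],\qquad f=q\phi .$$
The noise equals $(z,w)$ with probability $Q^{-r}f(z)$.

With unrounded columns, $\sum_kx_kg_k$ has independent coordinates with laws $\mathcal{D}_{p,t/V_{(j)}}$.
It is thus distributed as $X_t$, where $X$ is the symmetric stable process with generator
$$\cL f(y)=\sum_j\frac1{V_{(j)}}\int\big(f(y+ue_j)-f(y)\big)\,\lambda(du).$$
Here $\lambda(du)$ is proportional to $|u|^{-1-p}du$, with $\int(1-\cos u)\lambda(du)=1$.
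As $p<1$, we have $\int\min\{1,|u|\}\lambda(du)<\infty$.
So $X$ is the absolutely convergent sum of its jumps, and Dynkin's formula holds for Lipschitz functions.
We will show that $|\cL f|\le C(K/H)f$.

First consider $q$.
Since $\cL\cos y_j=-\cos y_j/V_{(j)}$, for almost every $\tau$ we have
$$\frac{(\cL+\partial_\tau)q_\tau(y)}{q_\tau(y)}=\sum_j\frac{(\beta'-\beta)(\tau/V_{(j)})\,\cos y_j}{V_{(j)}\big(1+\beta(\tau/V_{(j)})\cos y_j\big)} .$$
The intervals $(V_i,2V_i)$ are disjoint, so at most one block contributes.
The sum is therefore at most $2r_i/V_i=2K/H$ in absolute value.
Integration by parts gives $|\int\omega\,\partial_\tau q_\tau\,d\tau|=|\int\omega'q_\tau\,d\tau|\le(K/H)q$. Hence
$$|\cL q|\le3(K/H)\,q .$$

Next consider the checksum.
Moving one coordinate by $u$ changes $q$ by a factor of at most $3$.
It changes $\ln\phi$ by at most $\min\{2,|u|\}/L$.
Since $\sum_j1/V_{(j)}=KL/H$,
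$$|\cL f-\phi\cL q|(y)\le\sum_j\frac1{V_{(j)}}\int q(y+ue_j)\,|\phi(y+ue_j)-\phi(y)|\,\lambda(du)\le\frac{KL}H\cdot\frac CL\,f(y).$$
This proves $|\cL f|\le C(K/H)f$.

Let $f_t(y)=\E f(y-X_t)$.
Then $|\partial_tf_t(y)|=|\E\,\cL f(y-X_t)|\le C(K/H)f_t(y)$.
By~(\ref{eq:sens}), $t$ changes by at most $1$ between neighbors, so $\ln f_t(y)$ changes by $O(K/H)$.

It remains to account for rounding.
It moves each coordinate of $\sum_kx_kg_k$ by at most $\pi nM/Q$.
The function $\ln f$ is $2$-Lipschitz in each coordinate, and $2r\pi nM/Q\le1/H$.
So the probability of releasing $(y,w)$ is within a factor $e^{1/H}$ of $Q^{-r}f_t(y)$, and the theorem follows.
\end{proof}

\section{Utility of Algorithm~\ref{alg}}

Although the privacy cost is that of one block, all $L$ blocks contribute to the accuracy.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume~(\ref{eq:range}).
For every integer $1\le L\le1/\gamma$, there is a $\gamma$-accurate hashed linear sketch with $O(2^L\gamma^{-2}\log^4n)$ bits that is $\epsilon$-DP for
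$\epsilon=O(1/(\gamma^2NL))$.
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
Let $K_0=\lceil C_2/(\gamma^2L)\rceil$ for a large constant $C_2$, so that $K_0\ge C_2/\gamma$.
For $d=0,\dots,\lceil\log_2n\rceil$, run an independent gadget with $H=2^dN$ and $K=(d+1)^2K_0$.
By Theorem~\ref{thm:priv} and composition,
$$\epsilon\le C\sum_d\frac{(d+1)^2K_0}{2^dN}=O\Big(\frac1{\gamma^2NL}\Big).$$
There are $O(2^LK_0\log^3n)$ counters of $O(L+\log n)$ bits each, which gives the space bound.

First, we select a gadget.
In a given gadget, let $A_i$ be the sum of $\cos Y_j$ over block $i$.
Rounding the columns changes these sums by at most $\pi/1000$ in total.
Given $\tau\le H$, and without rounding, $A_i$ has mean $r_ie^{(\tau-t)/V_i}/12$ and variance at most $r_i$.
Also $\mathbb{P}[|\tau|>H/100]=e^{-K/100}$ and $\sum_i1/r_i\le2/K$.
By Chebyshev's inequality, with probability $1-O(1/K)$,
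\begin{equation}\label{eq:good}
|12A_i/r_i-e^{-t/V_i}|\le0.03\qquad\text{for all }i.
\end{equation}
Since $\sum_d(d+1)^{-2}$ converges, (\ref{eq:good}) holds in all gadgets with probability at least $0.9$.
Assume that it does.

Select the first gadget with $12A_0/r_0\ge0.3$.
A gadget with $t\le H$ passes this test, and one with $t>2H$ fails it.
Since $N\le t\le n$, some gadget is selected, and its scale satisfies $t/2\le H\le2t$.

Second, we estimate $t$ in that gadget. Define
$$\Psi(u)=\sum_ie^{u/V_i}A_i,\qquad u\ge0 .$$
By~(\ref{eq:good}) and $t\le2H$, every $A_i$ is at least $r_i/120$.
So $\Psi'(u)\ge KL/(120H)$.
Let $\hat w$ be the representative of $w$ in $(-Q/2,Q/2]$, and let $\hat t\ge0$ minimize $|\Psi(\hat t)-\hat w|$.
The output is $M^p\hat t$.

To bound the error, fix any of the at most three gadgets with $t/2\le H\le2t$, with no conditioning on~(\ref{eq:good}).
Given $Z$, and without rounding, $\Psi(t)$ has mean $\sum_j\cos Z_j$.
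For $X\sim\mathcal{D}_{p,t/V_i}$ and every $z$,
$$\mathrm{Var}\cos(z+X)\le\E(2-2\cos X)\le2t/V_i .$$
So the conditional variance of $\Psi(t)$ is at most $\sum_ie^4r_i\cdot2t/V_i\le4e^4KL$.
With probability at least $0.99$, the Laplace noise in the checksum is at most $5L$ in absolute value, and then the checksum does not wrap around.
Hence $|\Psi(t)-\hat w|\le C(\sqrt{KL}+L)$ with probability at least $0.98$.

All these events hold together with probability at least $0.9-3\cdot0.02>2/3$.
On their intersection,
$$|\hat t-t|\le\frac{120H}{KL}\cdot2|\Psi(t)-\hat w|\le Ct\Big(\frac1{\sqrt{K_0L}}+\frac1{K_0}\Big)\le\gamma t .\qedhere$$
\end{proof}

\begin{corollary}[Space--privacy trade-off]\label{cor}
Assume~(\ref{eq:range}) and $B\ge C\gamma^{-2}\log^8n$, and let $\ell=\ln(16+\gamma^2B)$.
The infimum $\epsilon^*$ of the privacy parameters of $\gamma$-accurate hashed linear sketches with $B$ bits satisfies
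$$c\Big(\frac1{\gamma N}+\frac1{\gamma^2N\ell\ln\ell}\Big)\le\epsilon^*\le C\Big(\frac1{\gamma N}+\frac1{\gamma^2N\ell}\Big).$$
\end{corollary}

\begin{proof}[Proof for Corollary~\ref{cor}]
Use Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $L=\lfloor\min\{1/\gamma,\frac12\log_2(\gamma^2B)\}\rfloor$.
\end{proof}

By~(\ref{eq:gh}), the sketch of Theorem~\ref{thm:upper} has leakage $I_s(Z')=\Omega(\epsilon sL)$.
So Theorem~\ref{thm:info} cannot be strengthened to a bound $O(\epsilon s)$ that is independent of the group.

\section{Conclusion \& Future Work}

In the range~(\ref{eq:range}), the $\mathbb{F}_p$ sketch has nearly the best pure privacy that a small hashed linear sketch can have.
As $\gamma\to0$, reaching the optimal $\epsilon=O(1/(\gamma N))$ with such a sketch requires $\exp(\Omega(1/(\gamma\ln(1/\gamma))))$ bits, and $\exp(O(1/\gamma))\log^4n$ bits suffice.

The lower bound relies on both pure DP and independent columns.
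Under $(\epsilon,\delta)$-DP, advanced composition lets the privacy cost of the $\mathbb{F}_p$ sketch grow with the square root of its length.
If instead all its real-valued columns are multiplied by one secret factor $e^{\mathrm{Lap}(c\gamma)}$, the sketch becomes a post-processing of the Laplace mechanism for $\ln F_p$, with $\epsilon=O(1/(\gamma N))$.
Theorem~\ref{thm:lower} shows that independent additive noise cannot replace this one shared factor without nearly exponential space.

Two questions remain.
First, our bounds differ by the factor $\ln\ell$. It enters only through Lemma~\ref{lem:robust}, and we do not know whether it is needed.
Second, the proof subtracts columns, so it does not cover mergeable sketches whose merge operation has no inverse.

\end{document}
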